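# A pivot search method for triobjective integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a criterion space method that finds the $N$ nondominated points of a triobjective integer program with integer-valued objectives and known bounds. With one additional binary variable per single-objective integer program (IP), as in the L-shape search method, it solves at most $\lfloor 3N/2\rfloor+1$ IPs. The best earlier bound for IPs of bounded size is $2N+O(1)$. With disjunctions of $k$ boxes it solves at most $N+\lfloor N/k\rfloor+1$ IPs. In a black-box model of criterion space search, this is exactly the best worst-case count for deterministic algorithms. A randomized version, which is always correct, solves at most $N+1+O(Ne^{-ck^{1/4}})$ IPs in expectation, for an absolute constant $c>0$.

**Mathematics Subject Classification** 90C29 · 90C10 · 68W20

## 1 Introduction

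Criterion space methods solve a triobjective integer program (TOIP) through a sequence of single-objective IPs. If there are $N$ nondominated points, then $N$ of these IPs are needed to find them. The others serve only to show that no point has been missed.

Boland, Charkhgard and Savelsbergh [3] introduced the L-shape search method (LSM), whose IPs have at most one additional binary variable. Their Theorem 14 states that LSM solves between $2N+1$ and $(N-1)^2+3N$ IPs. The best bounds we know for IPs of bounded size are $2N-1$, due to Dächert and Klamroth [6] when the ideal point is given, and $2N+1$, due to Prinz and Ruzika [11]. Sylva and Crema [13] solve only $N+1$ IPs, but add up to $3N$ binary variables.

Our main contribution is the *pivot search method* (PSM), each of whose IPs searches a union of at most $k$ boxes using $\lceil\log_2k\rceil$ additional binary variables. For integer-valued objectives with known bounds, we prove the following.

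- PSM solves at most $N+\lfloor N/k\rfloor+1$ IPs (Theorem 9). For $k=2$ this is $\lfloor 3N/2\rfloor+1$, which is below even the best case of LSM.
- For every $N$ and $k$, no deterministic algorithm that sees only objective vectors and uses $k$-term disjunctions has a better worst case. For $k=2^b$, this remains true for IPs with $b$ additional integer variables and arbitrary linear constraints in criterion space (Theorem 14).
- A randomized version of PSM keeps the worst-case bound, and its expected number of IPs in excess of $N+1$ is $O(Ne^{-ck^{1/4}})$ on every instance (Theorem 13).

Thus a guarantee of $(1+\varepsilon)N+1$ IPs requires $k\ge1/\varepsilon$ for a deterministic algorithm, whereas $k=O(\log^4(1/\varepsilon))$ suffices in expectation.

These results count IPs and say nothing about their solution times. Our IPs use large coefficients to break ties, and the lower bound uses objective values exponential in $N$. We do not compute the constants in the randomized bound, so the gain from randomization is established only for sufficiently large $k$.

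Section 2 gives the model and the geometry, and Sect. 3 reviews earlier methods. Section 4 describes PSM and Sect. 5 its randomized version. Section 6 contains an example, Sect. 7 proves the lower bounds, and Sect. 8 concludes.

## 2 Preliminaries

Consider $\min_{x\in\mathcal X}z(x)=(z_1(x),z_2(x),z_3(x))$, where $\mathcal X\ne\emptyset$ is the feasible set of an integer program and $z$ is affine. We assume that $\mathcal Y=z(\mathcal X)\subseteq\{0,\dots,M-1\}^3$ for a known $M$. A point $y\in\mathcal Y$ is *nondominated* if no other $y'\in\mathcal Y$ has $y'\le y$. These points form the frontier $\mathcal Y_N$, and $N=|\mathcal Y_N|$. Vector inequalities, strict or not, are componentwise. We write $e_i$ for a unit vector and $\mathbf 1$ for $(1,1,1)$.

**Definition 1** A *subproblem* is given by a function $\varphi:\mathbb R^3\to\mathbb R\cup\{\infty\}$. The solver returns a minimizer of $\varphi$ over $\mathcal Y$, or reports infeasibility if $\varphi=\infty$ on $\mathcal Y$. The subproblem has *order $k$* if, for every $\alpha\le\infty$, any $k+1$ points with $\varphi<\alpha$ include two whose midpoint has $\varphi<\alpha$.

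An *algorithm of order $k$* is given $M$ and learns about the instance only through subproblems of order $k$. It must output $\mathcal Y_N$ on every instance, whichever minimizers the solver returns.

**Observation 2** A minimum of $k$ convex functions has order $k$. An IP that adds $b$ integer variables and any number of continuous variables has order $2^b$, provided its objective and added constraints are linear and involve $x$ only through $z(x)$.

The first statement is the pigeonhole principle. For the second, let $\varphi(y)$ be the optimal value over the added variables when $z(x)=y$. Among $2^b+1$ solutions, two have added integer variables of the same parities, and these two can be averaged. This is the midpoint argument of Lubin, Vielma and Zadik [10].

To remove ties, replace $z_1$ by $1+M^2z_1+Mz_2+z_3$, and replace $z_2$ and $z_3$ by the cyclic shifts of this expression. This affine map preserves the relation $\le$ in both directions. For the description and analysis of PSM we may therefore assume, with $T=M^3+1$, that

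$$\mathcal Y\subseteq\{1,\dots,T-1\}^3,\quad\text{and distinct points of }\mathcal Y\text{ differ in every coordinate.}\tag{1}$$

Let $d^i=Te_i$ and $P=\mathcal Y_N\cup\{d^1,d^2,d^3\}$.

**Definition 3** A triple $t=(p^1,p^2,p^3)$ of points of $P$ is a *triangle* if $p^i_i>p^j_i$ for all $j\ne i$, and no $p\in P$ satisfies $p<u(t):=(p^1_1,p^2_2,p^3_3)$. We say that $p^i$ is in *position $i$*.

**Theorem 4** (Scarf [12]; see [2, Corollary 4.5 and its proof]) *The triangles form a simplicial triangulation of a planar triangle with corners $d^1,d^2,d^3$. Its other vertices are the points of $\mathcal Y_N$, and they are all interior.*

By Euler's formula there are $2N+1$ triangles. We call the three edges $d^id^j$ *outer* and all other edges *inner*. The next statement is Scarf's replacement step.

**Proposition 5** *Let $p^ip^j$ be an inner edge of a triangle $t=(p^1,p^2,p^3)$, and let $h$ be the remaining index. Name $i$ and $j$ so that $p^i_h>p^j_h$. Let $q$ minimize $q_i$ over*

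$$\{q\in P:\ q_j<p^j_j,\ q_h<p^i_h\}.\tag{2}$$

*Then the other triangle on this edge has $q,p^j,p^i$ in positions $i,j,h$, respectively.*

*Proof* The set (2) consists of $d^i$ and points of $\mathcal Y_N$. It contains neither $p^i$ nor $p^h$, so $q_i\ne p^i_i$ by (1). If $q_i<p^i_i$, then $q<u(t)$, which is impossible. Hence $q_i>p^i_i>p^j_i$. Together with (2) and the choice of names, this gives the required positions. By the minimality of $q_i$, no point of $P$ lies strictly below the componentwise maximum of the new triple. ∎

We call the computation of $q$ a *pivot of direction $i$*. The *initial pivot* crosses $d^1d^2$ and yields $(d^1,d^2,q)$, where $q$ minimizes $q_3$ over $\mathcal Y$.

A point is *known* if it is one of the $d^i$ or was produced by an earlier pivot. A pivot is a *success* if $q$ was not known, and a *failure* otherwise. Let $\hat q$ be the known point of (2) with the least $i$th coordinate. The *test box* of the pivot is

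$$\{y:\ y_i<\hat q_i,\ y_j<p^j_j,\ y_h<p^i_h\}.$$

**Proposition 6** *If the test box misses $\mathcal Y$, the pivot is a failure and $q=\hat q$. Otherwise it is a success, and $q$ is the point of $\mathcal Y$ in the box with the least $i$th coordinate.*

*Proof* If $q\ne\hat q$, then $q$ is a point of $\mathcal Y$ in the box. Conversely, suppose the box meets $\mathcal Y$. The box is closed downward, so by (1) the minimizer of $y_i$ in the intersection is nondominated. It therefore equals $q$, and it is not known because $q_i<\hat q_i$. ∎

## 3 Review of existing methods

### 3.1 Methods with disjunctions

Sylva and Crema [13] exclude the region dominated by each known point with a separate disjunction. LSM [3] instead uses a single disjunction with two terms. A later method by the authors of LSM also limits the number of disjunctions per IP [5].

LSM can find the same point many times, and its basic form [3, Algorithm 2] does have quadratic worst-case behavior. Take $y^0=(0,N,0)$ and $y^r=(N-r,N-r,r)$ for $1\le r<N$. The first pass creates one rectangle for each $y^r$ with $r\ge1$. Exploring that rectangle finds $y^{r+1},\dots,y^{N-1}$ again and ends with an infeasible IP. This takes at least $N(N-1)/2$ IPs in total.

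### 3.2 Methods that search one box at a time

Dächert and Klamroth [6] gave the first linear bounds: $3N-2$ scalarizations in general and $2N-1$ for the $\varepsilon$-constraint scalarization, both with the ideal point given. The quadrant shrinking method [4] solves at most $3N+1$ IPs, counting the two stages of a lexicographic search separately. Prinz and Ruzika [11] solve at most $2N+1$ lexicographic scalarizations and split them into independent tasks.

The vectors $u(t)$ are the local upper bounds of [9]. Their adjacency is studied in [7] and their relation to monomial ideals in [8]. The geometry of Sect. 2 is therefore known, and Proposition 8 below restates the count behind [6, 11]. What we add is the grouping of pivots into IPs, its exact optimality, and the randomized ordering of the pivots.

## 4 The pivot search method

### 4.1 High-level description

Revealing every triangle once takes $2N+1$ pivots, of which $N$ succeed and $N+1$ fail. The result of a failure can be predicted from the known points. PSM therefore works out the next $k$ pivots on the assumption that all of them fail. One IP then either confirms this assumption or finds the first success among them.

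### 4.2 Detailed description

Let $\{y<u^r\}$, for $r=1,\dots,m$ with $m\le k$, be test boxes with directions $i_r$. Choose distinct vectors $\beta^r\in\{0,1\}^b$, where $b=\lceil\log_2k\rceil$, and solve

$$\begin{aligned}\min\quad&s+T\sum_r r\lambda_r\\ \text{s.t.}\quad&x\in\mathcal X,\qquad z(x)\le\sum_r\lambda_ru^r-\mathbf 1,\\ &s\ge z_i(x)-T\sum_{r:\,i_r\ne i}\lambda_r\qquad(i=1,2,3),\\ &\lambda\ge0,\qquad\sum_r\lambda_r=1,\qquad\sum_r\lambda_r\beta^r=w\in\{0,1\}^b.\end{aligned}\tag{3}$$

The last line is a standard logarithmic encoding (see [14]). Since $w$ is an extreme point of the unit cube, it forces $\lambda=e_r$ for some $r$. The least feasible $s$ is then $z_{i_r}(x)\in[1,T-1]$. Hence (3) selects the first box that meets $\mathcal Y$ and minimizes over it in its direction. It has order $k$.

If $m=2$ and both directions are 3, then (3) reduces to

$$\min\{z_3(x)+Tw:\ x\in\mathcal X,\ w\in\{0,1\},\ z(x)\le(1-w)u^1+wu^2-\mathbf 1\}.\tag{4}$$

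A *pivot rule* starts with the initial pivot. It chooses each further pivot, or decides to stop, using only the earlier results and random choices fixed in advance. On every instance it must reveal every triangle exactly once.

**Algorithm 1** (PSM, for a given pivot rule)

1. Perform the initial pivot by minimizing $z_3$ over $\mathcal X$.
2. Simulate the continuation of the rule as if the known points of $\mathcal Y_N$ were the whole frontier. Stop the simulation after $k$ pivots or when the rule ends. If it makes no pivot, return these points.
3. Solve (3) for the test boxes of the simulated pivots, in order.
4. If (3) is infeasible, accept all the simulated pivots. If it selects box $r$, accept the first $r-1$, give pivot $r$ the point returned, and discard the rest. Go to Step 2.

**Proposition 7** *PSM performs exactly the pivots of its rule and returns $\mathcal Y_N$. It solves $N$ feasible IPs. Each infeasible IP settles at least one failure, and exactly $k$ consecutive failures unless it is the last IP.*

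*Proof* Every accepted pivot produced a point that is now known. It would thus have given the same result on the simulated instance, so the simulation is well defined.

If the first $r-1$ test boxes miss $\mathcal Y$, then by Proposition 6 and induction the true run agrees with the simulation on these pivots and on the choice of pivot $r$. Proposition 6 also shows that the result assigned to pivot $r$ is correct. Feasible IPs therefore correspond to successes. An infeasible IP with fewer than $k$ boxes confirms that the rule ends. ∎

The *upward rule* performs, from every revealed triangle, all pivots of direction 3, in any fixed order.

**Proposition 8** *The upward rule reveals every triangle exactly once.*

*Proof* A pivot of direction 3 into $t=(p^1,p^2,p^3)$ crosses $p^1p^2$, so there is at most one such pivot. If this edge is outer, then $t$ is the initial triangle.

Otherwise apply Proposition 5 with $h=3$. The neighboring triangle $t'$ has $p^i$ in position 3, so $u_3(t')<u_3(t)$. Since $p^i_i>p^j_i$, the pivot from $t'$ back to $t$ has direction 3. Induction on $u_3(t)$ completes the proof. ∎

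**Theorem 9** *Let $k\ge1$. For a TOIP with integer-valued objectives and known bounds, PSM with any pivot rule finds $\mathcal Y_N$ by solving at most*

$$N+\lfloor N/k\rfloor+1$$

*IPs. With $k=2$ and the upward rule, it solves at most $\lfloor3N/2\rfloor+1$ IPs, each adding at most one binary variable and three constraints to $\mathcal X$.*

*Proof* There are $N+1$ failures. If $f$ IPs are infeasible, Proposition 7 gives $(f-1)k+1\le N+1$, so $f\le\lfloor N/k\rfloor+1$. The second statement follows from (4). ∎

## 5 A randomized enhancement

By Proposition 7, every IP beyond $N+1$ is caused by $k$ consecutive failures. We now construct a rule, with pivots of all three directions, under which such runs are rare. The instance is fixed throughout, and all constants are absolute.

### 5.1 Holes

We explore the triangulation by peeling, a procedure familiar from the study of random planar maps [1]. Here the triangulation is arbitrary and only the exploration is random.

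A *hole* is a simple cycle of the triangulation together with one of its edges, the *gate*. Its *disc* is the region enclosed by the cycle. The first hole is the outer cycle with gate $d^1d^2$. To *open* a hole with gate $vv'$, pivot across the gate to the triangle $vv'q$ in the disc. There are two cases.

1. If $q$ is interior to the disc, replace $vv'$ in the cycle by $vq$ and $qv'$. This gives one child hole. An independent fair coin attached to $q$ chooses $vq$ or $qv'$ as its gate.
2. If $q$ is on the cycle, removing the triangle leaves at most two discs, cut off by $vq$ and $qv'$. Each becomes a child hole with that edge as its gate. An edge that already belongs to the cycle cuts off nothing.

By induction, the discs of the unopened holes partition the unrevealed triangles. The vertices on their cycles are known, and their interior vertices are not. Hence Case 1 is a success and Case 2 a failure, and opening the holes in any order reveals every triangle once.

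The holes form a rooted tree that depends on the coins but not on this order. A *cluster* is a connected component of the failures in this tree.

A *polygon* is a set of $n\ge1$ triangles whose union is a closed disc with $n+2$ vertices, all on its boundary. Deleting the gate from the cycle of a hole leaves a path. A failure splits this path at an inner vertex and passes the two parts to its children. Consequently, the triangles revealed by any connected part of a cluster containing its top hole form a polygon. All vertices of this polygon lie on the top cycle, and the top gate is one of its boundary edges.

### 5.2 Large clusters are rare

**Lemma 10** *Fix a polygon $\Gamma$ with $n$ triangles and a boundary edge $e$ of $\Gamma$. The probability that some hole has gate $e$, contains $\Gamma$ in its disc, and has all vertices of $\Gamma$ on its cycle is at most $2^{1-n}$.*

*Proof* The holes whose discs contain $\Gamma$ form a path from the root. Follow this path, exposing coins as they are used. No step from one of its holes to the next reveals a triangle of $\Gamma$.

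Call such a step *critical* if it is a success that finds a vertex $q$ of $\Gamma$ while another vertex $q'$ of $\Gamma$ is already on the cycle. At most three vertices of $\Gamma$ are on the first cycle, and the others can join only through successes along the path. The event therefore requires at least $n-1$ critical steps, all of which precede the hole in question.

At a critical step, join $q$ to $q'$ by a simple curve $\gamma$ through the interior of $\Gamma$, chosen before the coin is exposed. This curve cuts the new disc into two parts. The two candidates for the new gate, taken without their endpoints, lie in different parts. The open edge $e$ misses $\gamma$ and so lies in just one part.

Any two consecutive later gates on the path are sides of a triangle outside $\Gamma$. That triangle, without its vertices, is connected and misses $\gamma$. All later gates on the path therefore lie in the part chosen by the coin.

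Thus, given the past, at most one outcome of the coin allows $e$ to be a gate from this step on. The event needs this outcome at each of the first $n-1$ critical steps. ∎

We next count the ways in which a cluster can be long. Regard the outer face as one more triangle, so that each of the $2N+2$ triangles has three neighbors.

A *dart* is an ordered pair $(t,t')$ of neighbors, with *tail* $t$ and *head* $t'$. There are $6(N+1)$ darts. The two *successors* of $(t,t')$ are the darts $(t',t'')$ with $t''\ne t$. A *walk of length $D$* is a sequence of $D+1$ darts, each a successor of the one before. It is *simple* if its heads are distinct.

**Lemma 11** *There is a constant $\rho<1$ such that the number of simple walks of length $D$ is at most $6(N+1)\,2^D\rho^{\lfloor D/6\rfloor}$.*

*Proof* Call a vertex *light* if its degree is at most 6. A triangle is light if it has a light vertex, and a dart is light if the edge it crosses has a light endpoint.

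Let $A$ be a set of triangles, $A_0$ its light members, and $\partial A$ the set of edges between $A$ and its complement. At most $2|\partial A|$ vertices of $A$ lie on $\partial A$. Every other vertex of $A$ has all its triangles in $A$. At most $3|A_0|$ of these vertices are light, and at most $3|A|/7$ are not. By planarity, $|A|$ is at most twice the number of its vertices. Rearranging gives

$$|A|\le28|\partial A|+42|A_0|.\tag{5}$$

We use two operators on functions of darts, with the Euclidean norm. The operator $W$ averages over the two successors. It is doubly stochastic, so $\|W\|\le1$. The entry $H(\delta,\delta')$ is $2^{-6}$ times the number of simple walks of length 6 from $\delta$ to $\delta'$. Thus $0\le H\le W^6$ entrywise.

The number of simple walks of length $D$ is at most $2^D$ times the sum of the entries of $H^{\lfloor D/6\rfloor}$. It therefore suffices to bound $\|H\|$ by a constant below 1. Choose $f\ge0$ with $\|f\|=1$ and $\|Hf\|^2=\|H\|^2=1-\eta$. Write $\approx$ between functions of darts whose difference has norm $O(\sqrt\eta)$.

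Each light dart ends a walk of length 6 that circles a light vertex, and this walk is not simple. The column of $H$ for such a dart therefore sums to at most $1-2^{-6}$. All row and column sums are at most 1, so the Cauchy–Schwarz inequality gives

$$1-\eta\le1-2^{-6}\sum_{\delta\text{ light}}f(\delta)^2.$$

Hence $f\approx0$ on light darts.

Let $g=Wf$. Let $\bar f(t)$ and $\bar g(t)$ be the means of $f$ and $g$ over the three darts with tail $t$. Then

$$g(t,t')=\bar f(t')-\tfrac12\bigl(f(t',t)-\bar f(t')\bigr),\qquad \|g\|^2=\|f\|^2-\tfrac34\sum_{(t,t')}\bigl(f(t,t')-\bar f(t)\bigr)^2.$$

The same identities hold with $(g,Wg)$ in place of $(f,g)$. Since $1-\eta\le\|Wg\|^2\le\|g\|^2\le1$, we obtain

$$f(t,t')\approx\bar f(t),\qquad \bar f(t')\approx g(t,t')\approx\bar g(t).$$

Reversing darts gives $\bar f(t)\approx\bar g(t')$ as well. So $\psi=\bar f+\bar g$ satisfies $\psi(t)\approx\psi(t')$.

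Light darts are closed under reversal, so on them $\psi(t)\approx f(t,t')+f(t',t)\approx0$. Every light triangle is the tail of a light dart, and hence $\sum_{t\text{ light}}\psi(t)^2=O(\eta)$.

Apply (5) to the level sets of $\psi^2$ and integrate. Using $\sum_t\psi(t)^2=O(1)$ and Cauchy–Schwarz, we get

$$\tfrac13-O(\eta)\le\sum_t\psi(t)^2\le28\sum_{\{t,t'\}\text{ neighbors}}\bigl|\psi(t)^2-\psi(t')^2\bigr|+42\sum_{t\text{ light}}\psi(t)^2=O(\sqrt\eta).$$

The first inequality holds because $\psi\ge\bar f\ge0$. Thus $\eta$ is at least a positive constant. ∎

**Proposition 12** *For some constant $c_1>0$ and all $L\ge1$, the expected number of failures in clusters of size greater than $L$ is $O(Ne^{-c_1L^{1/3}})$.*

*Proof* The walks starting with a dart $\delta$ form an infinite binary tree. Suppose that the pivot of the top hole of some cluster follows $\delta$. Then the downward paths from the top of this cluster are simple walks starting with $\delta$. Let $Z_\delta$ be the set of these walks, and let $Z_\delta=\emptyset$ if there is no such cluster.

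By Lemma 10 and the polygon property of Sect. 5.1, every finite set $\Omega$ of walks from $\delta$ that is closed under prefixes satisfies

$$\Pr(\Omega\subseteq Z_\delta)\le2\cdot2^{-|\Omega|}.\tag{6}$$

Fix an integer $D\ge1$. By (6) and Lemma 11, the expected number of clusters containing a walk of length $D$ is at most $6(N+1)\rho^{\lfloor D/6\rfloor}$.

Let $X_\delta$ count the walks in $Z_\delta$ of length less than $D$. For comparison, keep each node of the binary tree independently with probability $1/2$. Let $X^{(j)}$ count the nodes of depth less than $j$ that are kept together with all their ancestors.

For $\theta>0$, expand $(1+\theta)^{X_\delta}$ as the sum of $\theta^{|S|}$ over all subsets $S$ of the counted walks. Applying (6) to the prefix closure of each possible $S$ gives

$$\mathbb E(1+\theta)^{X_\delta}\le2\,\mathbb E(1+\theta)^{X^{(D)}}.$$

The numbers $a_j=\mathbb E(1+\theta)^{X^{(j)}}-1$ satisfy $a_0=0$ and

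$$a_{j+1}=a_j+\tfrac12a_j^2+\tfrac12\theta(1+a_j)^2.$$

Take $\theta=1/(4D^2)$. While $a_j\le D\theta\le1/4$, the increment is at most $\theta/8+25\theta/32<\theta$. By induction $a_D\le D\theta\le1/4$. Markov's inequality now gives $\Pr(X_\delta\ge n)\le\frac52e^{-n/(8D^2)}$.

The expected number of clusters of size at least $n$ is therefore at most

$$6(N+1)\left(\rho^{\lfloor D/6\rfloor}+\tfrac52e^{-n/(8D^2)}\right).$$

Set $D=\lceil n^{1/3}\rceil$, multiply by $n$, and sum over $n>L$. ∎

### 5.3 The order of the holes

Many small clusters in a row would still give a long run of failures. The order in which we open holes makes this unlikely.

A *task* is a possibly empty list of holes. To *execute* it, repeatedly open its first hole, replacing a failed hole by its children, until the list is empty or a success occurs. A success produces two new tasks: the remainder of the list, and the new child hole alone.

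A task is *fruitful* if its execution ends in a success, that is, if one of its discs has an interior vertex. The first task consists of the first hole, and there are $2N+1$ tasks in all. The holes of a task descend from a single hole through failures only, so all its failures lie in one cluster.

Let $K$ be the largest positive integer with $4K^4<k$, or $K=1$ if there is none. The *random rule* keeps a *pool* of tasks, initially the first task, and a *reserve* of batches, initially empty. It repeats the applicable step below.

1. If the pool is empty, move a batch from the reserve into it. If there is none, stop.
2. If the pool has between 1 and $2K-1$ tasks, execute the first and add any new tasks to the pool.
3. If the pool has $2K$ tasks, choose $K$ of them uniformly at random. Execute these and add any new tasks to the pool. If at least $K/2$ were fruitful, move the $K$ unchosen tasks to the reserve as one batch.

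If Step 3 has $f$ successes, it leaves either $2f\le2K$ or $K+2f<2K$ tasks in the pool. So the pool has at most $2K$ tasks between steps and at most $3K$ at any time.

**Theorem 13** *There are absolute constants $C,c>0$ with the following property. For every $k\ge1$ and every TOIP with integer-valued objectives and known bounds, PSM with the random rule always returns $\mathcal Y_N$ and solves at most $N+\lfloor N/k\rfloor+1$ IPs. The expected number of IPs in excess of $N+1$ is at most*

$$CNe^{-ck^{1/4}}.$$

*Proof* The first statement is Theorem 9, which also covers the expectation for $k\le4$. Let $k\ge5$ and $L=K^3$.

Call a batch *bad* if it has no fruitful task. Step 3 creates a bad batch only if the pool has at least $K/2$ fruitful tasks and all of them are chosen. Given the past, this has probability at most $2^{-K/2}$. Step 3 occurs at most $(2N+1)/K$ times. So the expected number of tasks that ever belong to a bad batch is at most $(2N+1)2^{-K/2}$.

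Call a failure *exceptional* if it occurs in such a task or lies in a cluster of size greater than $L$. By Proposition 12, the expected number of exceptional failures is at most

$$O(Ne^{-c_1K})+K^3(2N+1)2^{-K/2}=O(Ne^{-ck^{1/4}}).$$

We claim that any $k$ consecutive failures include an exceptional one. No task is created during such a run. Its failures therefore belong to the at most $3K$ tasks in the pool at its start, or to batches brought in during the run. Each of these batches except the last is executed completely without a success, and so is bad.

If no failure of the run were exceptional, its failures would belong to at most $4K$ tasks, with at most $L$ in each. This is impossible because $4KL<k$.

By Proposition 7, the infeasible IPs other than the last IP settle disjoint runs of $k$ failures. Their number is thus at most the number of exceptional failures. ∎

## 6 An example

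Let $\mathcal Y=\{(1,2,3),(2,3,1),(3,1,2)\}$, which satisfies (1) with $T=4$. We take $k=2$ and run the upward rule depth first, preferring the pivot that lowers the bound on $z_1$. The table gives the strict upper bounds of the test boxes. Five IPs settle all seven pivots.

| IP | First box | Second box | Result | Pivots settled |
|---|---|---|---|---|
| 1 | (4,4,4) | – | (2,3,1) | success |
| 2 | (2,4,4) | (4,3,4) | (1,2,3) | success |
| 3 | (1,4,4) | (4,3,3) | (3,1,2) | failure, success |
| 4 | (3,3,3) | (3,2,4) | infeasible | two failures |
| 5 | (4,1,4) | – | infeasible | failure |

## 7 Lower bounds

We no longer assume (1). Every nonempty finite set of integer points is the image of a TOIP: use one binary variable per point and require their sum to be 1.

**Theorem 14** *Let $N,k\ge1$ and $M=10^N+1$. For every deterministic algorithm of order $k$, there are an instance with $N$ nondominated points and correct solver answers on which it solves at least $N+\lfloor N/k\rfloor+1$ subproblems.*

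*Proof* Write $Q(u,s)=\{y:u-s\mathbf 1\le y\le u\}$. A cube $Q(u,5\sigma)$ contains

- its *cap* $Q(u,\sigma)$;
- three *children* $Q(u-4\sigma e_i,\sigma)$;
- three *arms* $A_i=\{y:u-3\sigma\mathbf 1-2\sigma e_i\le y\le u\}$.

Comparing coordinates gives two facts.

(a) The arm $A_i$ contains the cap, the $i$th child, and the midpoint of any two points from different children.

(b) The least point of $A_i$ and one point from each of the other two children are pairwise incomparable.

An adversary builds $\mathcal Y$ while answering the subproblems. After $\ell$ *growth steps* it holds a set $\mathcal Y$ and some *live cubes*, each with side $2^N5^{N-\ell}$ and corners in $2^N\mathbb Z^3$. A *live point* is a point of $2^\ell\mathbb Z^3$ in a live cube. Initially $\ell=0$, $\mathcal Y=\emptyset$, and the only live cube is $[0,10^N]^3$. The adversary maintains three invariants.

1. The set $\mathcal Y$ has $\ell$ nondominated points. Every point of a live cube is incomparable with these and with all points of the other live cubes.
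2. The midpoint of two live points from different cubes belongs to $\mathcal Y$.
3. All past answers remain correct if any set of live points is added to $\mathcal Y$.

Let $\varphi$ be the next subproblem. The adversary takes one of two steps.

*Growth step, taken if $\ell<N$ and there are at most $k$ live cubes.* Let $y^*$ minimize $\varphi$ over the live points in the arms of all live cubes. Say $y^*$ lies in the arm $A_i$ of the cube $Q$. Add all live points of $A_i$ to $\mathcal Y$. Replace $Q$ by its two children other than the $i$th, and replace every other live cube by its cap. Increase $\ell$ by one, and answer correctly for the new $\mathcal Y$.

The least point of $A_i$ is the only new nondominated point, so (b) preserves Invariant 1. Midpoints of points of the new lattice lie in the old lattice, so (a) preserves Invariant 2.

All added points and all new live points were live before, so earlier answers remain correct. By (a), the new live points lie in arms. Their values are therefore at least $\varphi(y^*)$, and $y^*$ now belongs to $\mathcal Y$. This gives Invariant 3 for the present answer.

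*Pruning step, taken otherwise.* Let $\alpha=\min_{y\in\mathcal Y}\varphi(y)$. Discard every cube that has a live point with $\varphi<\alpha$, and answer correctly for $\mathcal Y$. The invariants are preserved. At most $k$ cubes are discarded, since otherwise Definition 1 and Invariant 2 would give a point of $\mathcal Y$ with $\varphi<\alpha$.

The set $\mathcal Y$ changes at most $N$ times and all answers are correct for its final value, so the algorithm stops. It cannot stop while a live cube remains, because adding the upper corner of that cube changes the frontier and contradicts no answer.

While $\ell<N$, a live cube always remains. So there are exactly $N$ growth steps. Each increases the number of live cubes by one, and hence $N+1$ cubes must be discarded. This takes at least $\lceil(N+1)/k\rceil=\lfloor N/k\rfloor+1$ pruning steps. ∎

Finally, we ask how many additional binary variables are needed to match the $N+1$ IPs of Sylva and Crema.

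**Corollary 15** *Consider algorithms that use IPs as in Observation 2, with $b$ additional binary variables, and that are correct on all instances for all random choices. Require at most $N+1$ IPs on every instance with $N\le n$, however the solver breaks ties.*

1. *For deterministic algorithms, the least sufficient $b$ is $\lfloor\log_2n\rfloor+1$.*
2. *If the bound need only hold with probability at least $1-1/n$, the least sufficient $b$ is $\Theta(\log\log n)$.*

*Proof* Put $k=2^b$. By Theorems 9 and 14, the deterministic requirement can be met exactly when $k>n$. By Theorem 13 and Markov's inequality, the randomized requirement is met with $k=O(\log^4n)$.

For the converse, we may assume $k\le n$. Run the adversary with $N=k$ against each fixing of the random choices. It forces at least $N+2$ IPs. Its first $k$ steps are growth steps, so it ends with one of at most $3^kk!$ instances.

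One of these instances arises with probability at least $1/(3^kk!)$. On that instance, let the solver give the adversary's answer whenever it is correct. The requirement then implies $3^kk!\ge n$, and so $b\ge(1-o(1))\log_2\log_2n$. ∎

## 8 Conclusion

In the model of Definition 1, the deterministic worst-case number of subproblems of order $k$ for a TOIP is exactly $N+\lfloor N/k\rfloor+1$. In particular, the single binary variable that LSM already uses lowers the leading constant from 2 to $3/2$. For large $k$, randomization reduces the excess over $N+1$ faster than any power of $1/k$.

We do not know whether the exponent $1/4$ in Theorem 13 can be raised to 1, or whether randomization improves the constant $3/2$ when $k=2$. We have also not tested whether solving fewer IPs offsets their larger coefficients in practice.
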